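\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\db}{\mathbf{x}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\anon}{\mathsf{Anon}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\weight}{\mathsf{weight}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Singling Out from $k$-Anonymous Ranges\\ on Every High-Entropy Distribution}
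\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GDPR names singling out as a way in which supposedly anonymous data can identify a person. Cohen and Nissim modeled it as \emph{predicate singling out} (PSO). They attacked $k$-anonymity with success probability about $\eta/e$, where $\eta$ is the probability that a published record already describes a negligible fraction of the population. They gave no general bound on $\eta$, and it can be negligible.

We remove the factor $\eta$ for natural anonymizers that publish the exact range of each attribute in each class. Fix $k$ and take \emph{any} data distribution with min-entropy $\omega(\log n)$. Forming the classes by sorting on any fixed key enables predicate singling out with probability $1/e-o(1)$. Nearest-neighbor clustering and $k$-d trees enable it with constant probability. A class of two rows, however it was chosen, enables it with probability $1-\negl(n)$. The number of attributes, the sizes of their domains and their correlations are unrestricted. The entropy we require is optimal up to a factor $O(k)$.

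The proofs rest on a dimension-free inequality for unions of independent random sets. We also give an attack that needs only samples from the distribution, and we show that our restrictions on the anonymizer cannot simply be dropped.
\end{abstract}

\section{Introduction}

The EU General Data Protection Regulation (GDPR) does not apply to anonymous data. In deciding whether data is anonymous, its Recital~26 asks whether a person can be singled out. Regulatory guidance from 2014 held that $k$-anonymity~\cite{Swe02} removes this risk~\cite{WP14}.

Cohen and Nissim~\cite{CN20} turned that claim into a mathematical question. A dataset has $n$ rows drawn independently from a distribution $D$. The \emph{weight} of a predicate is the probability that it matches a fresh row. An adversary sees the data release and \emph{predicate singles out} if it finds a predicate of negligible weight that matches exactly one row. They showed that a $k$-anonymous release can make this possible. We ask on which distributions it does.

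\subsection{Singling out from $k$-anonymous data}

Theorem~6.1 of~\cite{CN20} says the following. Suppose that the anonymizer publishes a record $\phi$ matching at most $k_{\max}$ rows, and that $D$ has min-entropy $k_{\max}\log n+\omega(\log n)$. Then an efficient adversary isolates a row, using a predicate of weight at most $w$, with probability at least
\begin{equation}\label{eq:CN}
\eta/e-\negl(n),\qquad\text{where }\eta=\Pr[\weight_D(\phi)\le w].
\end{equation}
The attack intersects $\phi$ with a random hash predicate, so the low weight has to be supplied by the anonymizer. Cohen and Nissim argue informally that $\eta$ should usually be large. They also note that their theorem misses one of their own two examples, interval buckets, which they attack separately.

There are simple cases in which $\eta$ is negligible although the data has ample entropy. Take $\lceil\log n\rceil$ independent attributes, each uniform on $[n]$. Group the rows in index order and publish the range of each attribute in each group. Then $\eta\le 4n^3\sqrt w$, and \eqref{eq:CN} is vacuous for every negligible $w$.\footnote{Each range has relative length $V\ge(|a-a'|+1)/n$ for independent uniform $a,a'\in[n]$, so $\E[V^{-1/2}]\le4$. Multiply over the attributes, apply Markov's inequality, and sum over the groups.}

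The strongest later attacks we know of are due to Cohen~\cite{Coh22}. He constructs distributions and generalization hierarchies on which every minimal hierarchical anonymizer allows many rows to be ``downcoded'' and singled out with high probability. These attacks depend on the structure of the constructed distributions, and which distributions allow downcoding is recorded as open in~\cite{CAFMN24}. Chhillar et al.~\cite{CRSK25} narrow down the values behind a locally recoded release with no distributional assumption; their goal is not singling out, and they measure success empirically. The observation that data-dependent generalization leaks information, for instance through extreme values, is older~\cite{WFWP07,LQS12}.

\subsection{Our contributions}

\subsubsection{Removing the weight assumption}

A \emph{range anonymizer} divides the rows into classes of size at least $k$ and publishes the minimum and maximum of every attribute in every class. On binary data, it suppresses exactly the bits on which a class disagrees. Both examples in~\cite{CN20} are of this kind.

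\smallskip\noindent\textbf{Theorem~\ref{thm:main}} (informal). Fix $k$ and let $D$ be any distribution with min-entropy $\omega(\log n)$. A range anonymizer that forms its classes by sorting enables predicate singling out with probability $1/e-o(1)$. One that uses nearest-neighbor clustering or a $k$-d tree enables it with probability $\Omega(1/k)$.
\smallskip

For sorting, this is the bound~\eqref{eq:CN} with $\eta$ replaced by $1$, up to an $o(1)$ term and under the same entropy assumption. In contrast to~\cite{Coh22}, the theorem covers every such distribution. For bit suppression we obtain a complete answer to our question: it resists low-weight attacks on $D$ if and only if publishing the raw dataset does (Corollary~\ref{cor:raw}).

\subsubsection{Arbitrary groupings, efficiency, and limits}

Three further results place no condition on how the classes are chosen. For classes of two rows, the success probability rises to $1-\negl(n)$, and one row of every such class is singled out simultaneously (Theorem~\ref{thm:pairs}). For classes of bounded size, an adversary with samples from $D$ succeeds as soon as the published records are hard to predict, whatever their weight (Theorem~\ref{thm:efficient}). As a warm-up, we show that \eqref{eq:CN} itself needs neither min-entropy nor a bound on $k_{\max}$ (Proposition~\ref{prop:warm}).

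Theorem~\ref{thm:main} covers fewer anonymizers than \eqref{eq:CN}. Some restriction is unavoidable: it fails without exact ranges, and it fails for arbitrary groupings when $k=3$ (Proposition~\ref{prop:limits}). Its adversary knows $D$ and need not be efficient, as the definition in~\cite{CN20} permits.

\paragraph{Techniques.}
We encode rows as sets, so that a record reveals the union and intersection of its class. Following Gilmer~\cite{Gil22}, we reveal a union of independent sets one coordinate at a time. Gilmer bounds the entropy of the union. We need the union to describe one of its \emph{members}, with a failure probability small enough for a union bound over all possible classes. Lemma~\ref{lem:union} provides this and is the main new step. The averaging in Lemma~\ref{lem:exposed} is that of Shearer's lemma~\cite{CGFS86}. The final hashing step is that of~\cite{CN20} and of Valiant and Vazirani~\cite{VV86}.

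\subsection{Implication for the GDPR}

A data controller could answer the earlier attacks by saying that its records are coarse and its data is unlike the constructions of~\cite{Coh22}. For the anonymizers studied here, that answer does not establish PSO security. Our constants are large and our rows are i.i.d., so the results test general claims about a technique. They do not estimate the risk of a particular release.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are base 2. A dataset $\db=(x_1,\dots,x_n)$ is drawn from $D^n$, where $D$ is a distribution on a finite universe $\cX$. Both $D$ and $\cX$ may depend on $n$. We say $D$ has min-entropy $\lambda$ if $D(x)\le2^{-\lambda}$ for all $x$. For $p:\cX\to\zo$, let $\weight_D(p)=\Pr_{x\sim D}[p(x)=1]$. For a mechanism $\anon$ and an adversary $\A$, let
\[
\Succ^{\A,\anon}_{\le w}=\Pr_{\db\gets D^n,\ p\gets\A(\anon(\db))}\Bigl[\sum_i p(x_i)=1\text{ and }\weight_D(p)\le w\Bigr].
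\]
An adversary that ignores the release succeeds with probability at most $nw$. PSO security \cite[Definition~3.6]{CN20} requires in particular that $\Succ_{\le w}$ be negligible whenever $w$ is. This is the requirement our attacks violate.

Throughout, $2\le K\le n$ and $0<w<1$, and we set
\[
t=\log\frac{16\,n^{K+2}}{w},\qquad \delta=\exp\Bigl(-\frac{n}{8K2^K}\Bigr).
\]

\subsection{Preliminaries from hashing}

\begin{fact}\label{fact:distinct}
The probability that two rows share a value $x$ with $D(x)\le\theta$ is at most $n^2\theta/2$.
\end{fact}
\noindent Indeed, each pair of rows contributes $\sum_{x:D(x)\le\theta}D(x)^2\le\theta$.

A \emph{filter of rate $\rho$} is a random predicate whose values are $n$-wise independent bits of mean $\rho$. If $\rho$ is a multiple of $2^{-n}$, one can be sampled efficiently by thresholding a random polynomial of degree less than $n$ over a large enough binary field. Among $N\le n$ distinct points, a filter matches exactly one with probability
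\[
B(N,\rho)=N\rho(1-\rho)^{N-1}.
\]
Rounding $\rho$ to a multiple of $2^{-n}$ changes this by at most $n2^{-n}$.

\begin{lemma}[after~\cite{VV86}]\label{lem:isolate}
Let $1\le a\le b\le n$. There is an efficiently samplable predicate that matches exactly one of any $N\in[a,b]$ fixed distinct points with probability at least $0.3/(2+\log(b/a))$.
\end{lemma}
\begin{proof}
Use a filter of rate $\rho=2^{-i}$, with $i$ uniform in $\{\lceil\log a\rceil,\dots,\lceil\log b\rceil\}$. There are at most $2+\log(b/a)$ choices, and for one of them $1/2<N\rho\le1$. For that choice $(1-\rho)^{N-1}\ge e^{-N\rho}$. This is clear for $N=1$, and otherwise follows from $\ln(1-\rho)\ge-\rho/(1-\rho)$ and $(N-1)/(1-\rho)\le N$. Hence $B(N,\rho)\ge\frac12e^{-1/2}>0.3$.
\end{proof}

\section{Range anonymizers and exposure}\label{sec:range}

Let $\cX$ be a product of finite, totally ordered attribute domains, with $|\cX|\ge2$. A \emph{box} is a product of intervals. For $C\subseteq[n]$, let $\bx(C)$ be the smallest box containing the rows indexed by $C$.

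\begin{definition}[Range anonymizer]
A \emph{range anonymizer} partitions $[n]$ into \emph{classes} of size at least $k\ge2$, by any rule depending on $\db$ and on random coins. It replaces each row by the box of its class. It has \emph{class size at most $K$} if no class ever has more than $K$ rows.
\end{definition}

The output is $k$-anonymous with every attribute treated as a quasi-identifier. Our main theorem needs one property of the grouping: many classes consist of one arbitrary row and some conditionally i.i.d.\ companions.

\begin{definition}[Seeded anonymizer]
A range anonymizer with class size at most $K$ is \emph{seeded} on $D$ if the following holds for $\db\gets D^n$ and $L=\lceil n/(2K)\rceil$. One can designate distinct classes $C_1,\dots,C_L$, \emph{seeds} $a_g\in C_g$, and random variables $W_1,\dots,W_L$ such that for each $g$:
\begin{enumerate}
\item $W_g$ determines $C_1,\dots,C_g$, $a_1,\dots,a_g$, the rows in $C_1,\dots,C_{g-1}$, and the row $x_{a_g}$;
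\item given $W_g$, the rows in $C_g\setminus\{a_g\}$ are i.i.d.\ from some distribution, which may depend on $W_g$.
\end{enumerate}
\end{definition}
\noindent These objects appear only in the analysis. The adversary does not see them.

\paragraph{Examples.}
Give each row an independent uniform tie-breaker in $[0,1]$. A \emph{ranking} orders the rows by a score $f:\cX\to\mathbb R$ and then by tie-breaker.
\begin{itemize}
\item \emph{Clustering.} While at least $2k$ rows remain, choose a ranking as a function of the classes formed so far, and remove its first row as a seed. Choose a second ranking, which may also depend on the seed, and remove its first $k-1$ remaining rows to complete the class. The rows left at the end form the last class. Scoring by any distance to the seed gives nearest-neighbor clustering.
\item \emph{Sorting.} This is clustering with one fixed ranking throughout. The interval buckets of~\cite{CN20} sort on a single attribute. Their bit suppression uses binary attributes and a constant score.\footnote{They break ties by index. Relabeling the rows in order of tie-breaker shows that this gives the same joint distribution of the multiset of rows and the multiset of boxes, which is all our attacks depend on.}
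\item \emph{$k$-d trees.} Start with all rows in one pool. While some pool has $s\ge2k$ rows, choose a ranking as a function of the earlier pivots, and split the pool after position $\lfloor s/2\rfloor$. The row in that position is the \emph{pivot}. The final pools are the classes. This is a version of Mondrian~\cite{LDR06} in which the split attribute depends only on the earlier cuts.
\end{itemize}
All three have class size at most $2k-1$. The first two have class size $k$ when $k$ divides $n$.

\begin{claim}\label{clm:seeded}
These anonymizers are seeded on every $D$. For clustering, $C_1$ and $a_1$ can be taken to be the first class formed and its seed.
\end{claim}
\noindent The proof is in Appendix~\ref{app:range}.

\subsection{Bounding the exposure}

List the predicates ``attribute $i$ exceeds $v$'', over all $i$ and all non-maximal $v$, and number them $1,\dots,m$. We identify a row with the set of these predicates that it satisfies, and identify subsets of $[m]$ with vectors in $\zo^m$. The encoding is injective. The box of a class determines, and is determined by, the union and the intersection of its rows.

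For a random vector $V\in\zo^m$ and $v$ in its support, let
\[
h^V_j(v)=\log\frac1{\Pr[V_j=v_j\mid V_{<j}=v_{<j}]}\ \ge0 .
\]
We write $h_j$ when $V\sim D$. By the chain rule, $\sum_jh_j(x)=\log(1/D(x))$.

\begin{definition}[Exposure]
Let $i\in C\subseteq[n]$ with $|C|\ge2$. Let $J$ be the set of coordinates on which the rows in $C\setminus\{i\}$ agree with one another. The \emph{exposure} of $i$ in $C$ is $\ex(i,C)=\sum_{j\in J}h_j(x_i)$.
\end{definition}

Row $x_i$ need not agree with the others on $J$. In particular, suppressed bits can contribute to exposure.

\begin{lemma}\label{lem:exposed}
For a seeded anonymizer with class size at most $K$ and every $g$,
\[
\Pr\bigl[\ex(a_g,C_g)\ge2^{1-K}\log(1/D(x_{a_g}))\ \big|\ W_g\bigr]\ge2^{1-K}.
\]
If $D$ has min-entropy $\lambda$, then with probability at least $1-\delta$, at least $n/(K2^{K+1})$ classes contain a row of exposure at least $2^{1-K}\lambda$.
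\end{lemma}
\begin{proof}
Condition on $W_g$, and let $s=|C_g|$ and $H=\log(1/D(x_{a_g}))$. If a coordinate has mean $\mu$ under the distribution of the companions, they agree on it with probability $\mu^{s-1}+(1-\mu)^{s-1}\ge2^{2-K}$. The exposure therefore lies in $[0,H]$ and has mean at least $2^{2-K}H$. This gives the first statement.

Since $W_g$ determines the exposures of the earlier seeds, the number of seeds with exposure at least $2^{1-K}\lambda$ stochastically dominates a binomial variable with parameters $L$ and $2^{1-K}$. Its mean is at least $n/(K2^K)$. By the Chernoff bound, it falls below half its mean with probability at most $\delta$.
\end{proof}

\section{Properties of unions and boxes}

In this section we show that if some row of a class has high exposure, then the box of the class yields a low-weight predicate matching a row of the class. The matched row may differ from the exposed one. None of the bounds depends on $m$, which matters because $m$ can be exponential in the length of a row.

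\subsection{Unions of independent sets}

We begin with a form of the importance sampling identity behind Knuth's estimator~\cite{Knu75}.

\begin{lemma}\label{lem:kraft}
For every random vector $V\in\zo^m$, every $J\subseteq[m]$, $z\in\zo^J$ and $\tau\ge0$,
\[
\Pr\Bigl[V_J=z\text{ and }\sum_{j\in J}h^V_j(V)\ge\tau\Bigr]\le2^{-\tau}.
\]
\end{lemma}
\begin{proof}
Generate a vector from left to right. Set coordinate $j$ to $z_j$ if $j\in J$, and otherwise draw it from the conditional law of $V_j$ given the prefix. Abort if the prefix has probability zero under $V$. Each $v$ in the support with $v_J=z$ is generated with probability $\Pr[V=v]\cdot2^{\sum_{j\in J}h^V_j(v)}$, and these probabilities sum to at most $1$.
\end{proof}

\begin{lemma}[Union lemma]\label{lem:union}
Let $D$ be any distribution on subsets of $[m]$, let $s\ge2$, and let $\tau>0$. There are predicates $(\varphi_Y)_{Y\subseteq[m]}$, each of weight at most $2^{1-\tau}$, with the following property. If $X_1,\dots,X_s$ are i.i.d.\ from $D$, $Z=X_2\cup\dots\cup X_s$ and $Y=X_1\cup Z$, then
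\[
\Pr\Bigl[\sum_{j\notin Z}h_j(X_1)\ge(6s+5)\tau\ \text{ and }\ \varphi_Y(X_i)=0\text{ for all }i\Bigr]\le3\cdot2^{-\tau}.
\]
\end{lemma}

Outside $Z$, the set $X_1$ can be surprising through the elements it lacks or through those it contains. The first kind can be read off from $Y$. The second is harder to use, because $Y$ does not say which of its elements came from $Z$. We show that in this case the elements of $Y$ are surprising under the distribution of $Y$ itself, and one of the $s$ sets must carry a share of that surprise.

\begin{proof}
Let $q_j$ be the conditional probability that $j\in X_1$ given the first $j-1$ coordinates of $X_1$. Let $r_j$ be the conditional probability that $j\in Y$ given the first $j-1$ coordinates of $Y$. Define
\[
E_0=\sum_{j\notin Y}h_j(X_1),\qquad E_1=\sum_{j\in X_1\setminus Z}\log\frac1{q_j},\qquad S=\sum_{j\in Y}\log\frac1{r_j},\qquad R=\sum_{j\notin Y}r_j .
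\]
The sum in the statement equals $E_0+E_1$.

\begin{claim}\label{clm:compare}
With probability at least $1-2\cdot2^{-\tau}$, we have $E_1\le3S+4\tau$.
\end{claim}

We prove the claim below. For $Y$ outside the support of the union, let $\varphi_Y\equiv0$. Otherwise define two predicates, both zero outside the support of $D$:
\begin{align*}
\alpha_Y(x)=1&\iff x\subseteq Y\ \text{ and }\ \sum_{j\notin Y}h_j(x)\ge\tau,\\
\beta_Y(x)=1&\iff x\subseteq Y\ \text{ and }\ \sum_{j\in x}\log(1/r_j)\ge2\tau.
\end{align*}
Here each $r_j$ is a function of $Y$. Lemma~\ref{lem:kraft}, with $V\sim D$, $J=[m]\setminus Y$ and $z$ all zeros, gives $\weight_D(\alpha_Y)\le2^{-\tau}$.

For $\beta_Y$, fix $x$ and apply Lemma~\ref{lem:kraft} with $V=Y$, $J=x$ and $z$ all ones. This gives $\Pr_Y[\beta_Y(x)=1]\le2^{-2\tau}$. Averaging over $x\sim D$ and using Markov's inequality,
\begin{equation}\label{eq:beta}
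\Pr_Y\bigl[\weight_D(\beta_Y)>2^{-\tau}\bigr]\le2^{-\tau}.
\end{equation}
Let $\varphi_Y=\alpha_Y\vee\beta_Y$ if $\weight_D(\beta_Y)\le2^{-\tau}$, and $\varphi_Y=\alpha_Y$ otherwise.

Suppose that the event in~\eqref{eq:beta} does not occur, that $E_1\le3S+4\tau$, and that $\varphi_Y$ matches no $X_i$. Since $\alpha_Y(X_1)=0$, we have $E_0<\tau$. Since the $X_i$ cover $Y$ and none satisfies $\beta_Y$,
\[
S\le\sum_{i=1}^s\sum_{j\in X_i}\log(1/r_j)<2s\tau .
\]
Hence $E_0+E_1<(6s+5)\tau$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:compare}]
We use two nonnegative supermartingales. By convexity, $2^{-r}\le1-r/2$ and $2^r\le1+r$ for $r\in[0,1]$.

First condition on $Z$ and reveal $X_1$ one coordinate at a time. Both $q_j$ and $r_j$ are determined before step $j$. By independence, $q_j$ is still the conditional probability that $j\in X_1$. Let
\[
F_j=\begin{cases}1&j\in Z,\\ \sqrt{r_j/q_j}&j\in X_1\setminus Z,\\ 2^{-r_j}&j\notin Y.\end{cases}
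\]
For $j\notin Z$, the conditional mean of $F_j$ is
\[
\sqrt{q_jr_j}+(1-q_j)2^{-r_j}\le\frac{q_j+r_j}2+(1-q_j)\Bigl(1-\frac{r_j}2\Bigr)=1-\frac{q_j(1-r_j)}2\le1 .
\]
Thus $\E\prod_jF_j\le1$. Also $\log\prod_jF_j\ge(E_1-S)/2-R$. By Markov's inequality, $E_1\le S+2R+2\tau$ except with probability $2^{-\tau}$.

Next reveal only $Y$, one coordinate at a time. Let $G_j=r_j$ if $j\in Y$, and $G_j=2^{r_j}$ otherwise. The conditional mean of $G_j$ is at most $r_j^2+(1-r_j)(1+r_j)=1$, and $\log\prod_jG_j=R-S$. So $R\le S+\tau$ except with probability $2^{-\tau}$. Combining the two bounds proves the claim.
\end{proof}

\subsection{All classes at once}

\begin{lemma}[Box lemma]\label{lem:box}
For every $D$, there are predicates $\psi_y$, one for each box $y$ and each of weight at most $w/n$, such that the following holds with probability at least $1-w$ over $\db\gets D^n$. For all $C\subseteq[n]$ with $2\le|C|\le K$:
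\begin{enumerate}
\item[(i)] if $\ex(i,C)\ge17Kt$ for some $i\in C$, then $\psi_{\bx(C)}$ matches a row in $C$;
\item[(ii)] $\psi_{\bx(C)}$ matches no row outside $C$;
\item[(iii)] no value matched by $\psi_{\bx(C)}$ occurs twice in $\db$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ have union $Y$ and intersection $I$. For each $s\in\{2,\dots,K\}$, apply Lemma~\ref{lem:union} twice with $\tau=t$: to the rows, whose union is $Y$, and to their complements, whose union is $[m]\setminus I$. Complementing does not change the values $h_j$. Let $\psi_y$ be the disjunction of these $2(K-1)$ predicates, viewed as predicates on rows. Its weight is at most
\[
4K2^{-t}\le\theta:=\frac{w}{4n^{K+1}} .
\]

Fix $i\in C$ and let $s=|C|$. The exposure $\ex(i,C)$ is a sum over the coordinates where all other rows are $0$, plus a sum over those where they are all $1$. Since $17K\ge2(6s+5)$, the hypothesis of (i) makes one of the two sums at least $(6s+5)t$. So (i) fails for this pair $(i,C)$ with probability at most $6\cdot2^{-t}$. There are at most $2n^K$ pairs, for a total of at most $w/4$.

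A row outside a fixed $C$ is independent of $\bx(C)$. There are at most $n^K$ sets $C$, so (ii) fails with probability at most $n^{K+1}\theta=w/4$. Every matched value has mass at most $\theta$, so by Fact~\ref{fact:distinct}, (iii) fails with probability at most $w/4$.
\end{proof}

\section{Can the distribution make $k$-anonymity PSO secure?}\label{sec:attacks}

\subsection{Warm-up: low-weight records}

We first remove the side conditions from~\eqref{eq:CN}. As in~\cite{CN20}, we assume here that the number of rows matched by a published predicate can be read from the release.

\begin{proposition}\label{prop:warm}
Let $\anon$ be any mechanism whose output includes a predicate $\phi$ and the number $s\ge1$ of rows it matches. There is an efficient adversary such that, for every $D$ with min-entropy $\lambda\ge0$ and for $\eta=\Pr[\weight_D(\phi)\le w]$,
\[
\Succ^{\A,\anon}_{\le w}\ge\eta/e-n^2\min\{w,2^{-\lambda}\}-n2^{-n}.
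\]
\end{proposition}
\begin{proof}
Output the conjunction of $\phi$ and a filter of rate $1/s$, rounded. If $\phi$ has weight at most $w$, every value it matches has mass at most $\min\{w,2^{-\lambda}\}$. Fact~\ref{fact:distinct} bounds the probability that such a value repeats. If none does, the filter isolates with probability at least $B(s,1/s)-n2^{-n}\ge1/e-n2^{-n}$.
\end{proof}

\subsection{Range anonymizers enable predicate singling out}

\begin{theorem}\label{thm:main}
Let $D$ be any distribution with min-entropy
\[
\lambda\ge9K2^K\log\bigl(16n^{K+2}/w\bigr).
\]
\begin{enumerate}
\item There is an adversary $\A$, depending only on $D,n,K,w$, such that for every range anonymizer with class size at most $K$ that is seeded on $D$,
\[
\Succ^{\A,\anon}_{\le w}\ge\frac{1-w-\delta}{10K}.
\]
\item Let $k$ and $K$ be fixed and $w=o(1)$. For every sorting anonymizer with class size at most $K$, there is an adversary $\A$ with
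\[
\Succ^{\A,\anon}_{\le w}\ge1/e-o(1).
\]
\end{enumerate}
\end{theorem}

For fixed $K$ and any $\lambda=\omega(\log n)$, the hypothesis holds with the negligible weight
\begin{equation}\label{eq:w}
w=16n^{K+2}\,2^{-\lambda/(9K2^K)},
\end{equation}
and $\delta$ is negligible as well.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The adversary forms the disjunction $\psi$ of the predicates $\psi_y$ over all released boxes $y$. There are at most $n$ boxes, so $\weight_D(\psi)\le w$. Let $N$ be the number of rows that $\psi$ matches.

With probability at least $1-w-\delta$, the conclusions of Lemmas~\ref{lem:exposed} and~\ref{lem:box} both hold. Since $2^{1-K}\lambda\ge18Kt$, at least $n/(K2^{K+1})$ classes then contain a matched row, and the matched rows are distinct. Thus
\[
\max\{1,\ n/(K2^{K+1})\}\le N\le n .
\]
For the first part, the adversary outputs the conjunction of $\psi$ and the predicate of Lemma~\ref{lem:isolate} for this range. On the event above, it isolates a row with probability at least $0.3/(K+3+\log K)\ge1/(10K)$.

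For the second part we show that $N$ is predictable. Let $F(C)$ be the number of rows in $C$ matched by $\psi_{\bx(C)}$, and let $N'$ be the sum of $F(C)$ over the classes. By Lemma~\ref{lem:box}(ii), $N=N'$ with probability at least $1-w$. In particular $\mu:=\E N'=\Omega(n)$.

\begin{claim}\label{clm:variance}
For a sorting anonymizer with fixed $k$, $\Var(N')=o(n^2)$.
\end{claim}

The claim is proved in Appendix~\ref{app:attacks}. By Chebyshev's inequality, $N/\mu\to1$ in probability. The adversary outputs the conjunction of $\psi$ and a filter of rate $1/\mu$, rounded. The matched rows are distinct with probability $1-o(1)$, and $B(N,1/\mu)\to1/e$ in probability.
\end{proof}

When the first seed is random, we can dispense with min-entropy. Say that a mechanism \emph{fails on $D$} if some adversary has non-negligible $\Succ_{\le w}$ for some negligible $w$.

\begin{corollary}\label{cor:raw}
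Fix $k$. Let $\anon$ be a clustering anonymizer whose first seed is chosen with a constant score, such as bit suppression. For every $D$, $\anon$ fails on $D$ if and only if the mechanism that publishes $\db$ fails on $D$.
\end{corollary}
\begin{proof}
An adversary that sees $\db$ can run $\anon$ itself, which gives one direction. Conversely, suppose that publishing $\db$ fails at a negligible weight $w_0>0$. A successful attack requires some row of mass at most $w_0$, so $\gamma=\Pr_{x\sim D}[D(x)\le w_0]$ is non-negligible. Let $K=2k-1$ and $\lambda=\log(1/w_0)$, and define $w$ by~\eqref{eq:w}.

The first seed has distribution $D$. By the first statement of Lemma~\ref{lem:exposed}, its exposure is at least $17Kt$ with probability at least $2^{1-K}\gamma$. Lemma~\ref{lem:box} has no entropy hypothesis. So with probability at least $2^{1-K}\gamma-w$, the predicate $\psi$ above matches between $1$ and $n$ rows, all distinct. Lemma~\ref{lem:isolate} loses only a further factor $O(\log n)$.
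\end{proof}

\subsection{Classes of two rows}

\begin{theorem}\label{thm:pairs}
Let $D$ have min-entropy $\lambda\ge34\log(16n^4/w)$. There are predicates $\pi_y$ of weight at most $w$ such that, for every range anonymizer, the following holds with probability at least $1-w$. For every box $y$ occurring exactly twice in the release, $\pi_y$ matches exactly one row of $\db$, and that row is in the class of $y$.
\end{theorem}

For example, if the anonymizer pairs up the rows in any way at all, then $n/2$ different rows are singled out together with probability at least $1-w$.

\begin{proof}
Apply Lemma~\ref{lem:box} with $K=2$ and assume its conclusion. A box $y$ that occurs exactly twice comes from a class of two rows. A single companion agrees with itself everywhere, so both rows have exposure at least $\lambda\ge34t$. Hence $\psi_y$ matches one or both of them, it matches no other row, and the two rows differ.

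Let $Y$ and $I$ be the union and intersection given by $y$. The map $x\mapsto\bar x=x\mathbin{\triangle}(Y\setminus I)$ exchanges the two rows. Extend $\psi_y$ by zero to sets that do not encode rows, and define
\[
\pi_y(x)=1\iff\psi_y(x)=1\ \text{ and }\ \bigl(\psi_y(\bar x)=0\text{ or $x$ precedes $\bar x$ lexicographically}\bigr).
\]
Exactly one of the two rows satisfies $\pi_y$, and $\pi_y\le\psi_y$.
\end{proof}

\subsection{An attack from samples}

The predicates of Lemma~\ref{lem:union} use conditional probabilities under $D$. The next attack uses only samples, at the price of a factor $\log m$ in the entropy. It applies to every grouping rule. We take attribute values to be integers written in binary, and set
\[
r=\lfloor K\ln m\rfloor+1,\qquad \nu=\lceil2^t\ln(4nr/w)\rceil,\qquad T=2r\log(\nu+1).
\]

\begin{theorem}\label{thm:efficient}
There is a uniform adversary that draws $r\nu$ samples from $D$ and runs in time polynomial in $r\nu$ and the length of a row, with the following guarantee. For every $D$ and every range anonymizer with class size at most $K$,
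\[
\Succ^{\A,\anon}_{\le w}\ge\frac{0.3\,(\zeta-w)}{2+\log K},\qquad\text{where }\ \zeta=\min_{|\cY|\le2^T}\Pr[\text{some released box is not in }\cY]
\]
and $\cY$ ranges over fixed sets of boxes. If the anonymizer is seeded on $D$ and $D$ has min-entropy $\lambda\ge2^{K-1}(T+t)$, then $\zeta\ge1-w-\delta$.
\end{theorem}

Take fixed $K$, polynomially many binary attributes, and $w=n^{-c}$ for any constant $c>0$. The attack then runs in polynomial time and $T=O(\log^2n)$. Against seeded anonymizers it succeeds with constant probability on every distribution of min-entropy $\omega(\log^2n)$.

\begin{proof}
The adversary draws $r$ batches of $\nu$ samples. Given a box with union $Y$, it tries to cover $Y$ greedily with samples. It sets $U=Y$ and repeats the following for $i=1,\dots,r$, stopping if $U$ is empty:
\begin{quote}
Let $\chi(x)=1$ if and only if $x\subseteq Y$ and $|x\cap U|\ge|U|/K$. If no sample in batch $i$ satisfies $\chi$, return $\chi$. Otherwise replace $U$ by $U\setminus x$, for the first sample $x$ that does.
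\end{quote}
It runs the same procedure on complements, starting from the complement of the intersection. It does this for every released box, takes the first predicate returned, and outputs its conjunction with the predicate of Lemma~\ref{lem:isolate} for the range $[1,K]$. Within each attribute, all sets involved are intervals of thresholds, which gives the running time.

Since $m(1-1/K)^r<1$, a run that returns nothing expresses its starting set as a union of at most one sample from each batch. So there are at most $(\nu+1)^{2r}=2^T$ boxes on which both runs return nothing. This set of boxes depends only on the samples, which are independent of the release. Hence some predicate is returned with probability at least $\zeta$. It matches a row of the corresponding class, because at most $K$ rows (or their complements) cover $U$.

We exclude three events, each of probability at most $w/4$.
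\begin{itemize}
\item A run returns a predicate of weight above $2^{-t}$. There are at most $n$ runs, and $\chi$ is independent of the batch it is tested on. The probability is at most $nr(1-2^{-t})^\nu\le w/4$.
\item For some $C$ with $2\le|C|\le K$, a run on $\bx(C)$ would return a predicate of weight at most $2^{-t}$ that matches a row outside $C$. By independence, the probability is at most $2n^{K+1}2^{-t}$.
\item A value of mass at most $2^{-t}$ repeats in $\db$. Fact~\ref{fact:distinct} applies.
\end{itemize}
Otherwise the returned predicate has weight at most $w$ and matches between $1$ and $K$ rows, all distinct. Lemma~\ref{lem:isolate} gives the bound on $\Succ$.

For the last statement, fix $\cY$, a pair $i\in C$, and the rows in $C\setminus\{i\}$. On the coordinates where those rows agree, $\bx(C)$ determines $x_i$. By Lemma~\ref{lem:kraft}, for each $y$,
\[
\Pr[\bx(C)=y\text{ and }\ex(i,C)\ge T+t]\le2^{-T-t}.
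\]
The sum over $y\in\cY$ and over the at most $2n^K$ pairs $(i,C)$ is at most $w$. By Lemma~\ref{lem:exposed}, some class has a row of exposure at least $T+t$ with probability at least $1-\delta$.
\end{proof}

\subsection{Reflections on the assumptions}

Theorem~\ref{thm:main} makes assumptions about entropy, ranges and grouping. The next proposition, proved in Appendix~\ref{app:attacks}, addresses each in turn.

\begin{proposition}\label{prop:limits}
The following bounds hold for every adversary and every $w$.
\begin{enumerate}
\item If $k$ divides $n$ and $D$ is uniform on $\zo^\lambda$, bit suppression has $\Succ_{\le w}\le nw\exp(2^{1-k}\lambda)$.
\item An anonymizer on bit strings that reads only the first $c\log n$ bits of each row, and suppresses the rest, has $\Succ_{\le w}\le n^{c+1}w$ on every $D$.
\item For every integer $\lambda\ge1$ there are a distribution of min-entropy $\lambda$ and a range anonymizer with classes of size $3$ or $4$ for which $\Succ_{\le w}\le n^{O(1)}w+e^{-\Omega(n)}$. With probability $1-o(1)$, each of its boxes contains only the rows of its own class.
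\end{enumerate}
\end{proposition}

By the first item, even success probability $1/n$ requires $\lambda\ge2^{k-1}\ln(1/(n^2w))$. For $K=k$ and $w\le n^{-k-2}$, the entropy in Theorem~\ref{thm:main} is thus optimal up to a factor $O(k)$. In particular, $\omega(\log n)$ cannot be weakened to $O(\log n)$. The third item shows that Theorem~\ref{thm:pairs} does not extend to $k=3$.

The anonymizer in the third item groups dissimilar rows on purpose. We do not know whether an anonymizer that exactly minimizes the number of suppressed bits fails on every high-entropy distribution. We also leave open whether $1/(10K)$ can be raised to an absolute constant for all seeded anonymizers.

\appendix

\section{Omitted proofs from Section~\ref{sec:range}}\label{app:range}

\begin{proof}[Proof of Claim~\ref{clm:seeded}]
Treat each tie-breaker as part of the value of its row. We use repeatedly that independent variables remain independent when conditioned on a separate event for each.

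\emph{Clustering and sorting.} Condition on the indices and values of the rows removed so far, in order of removal. This fixes all the rankings used so far. It places the same condition on each remaining row separately: the row comes after each removed row in the ranking that removed it. So the remaining rows are i.i.d.

For a class other than the last, let $W_g$ consist of this history up to and including the seed, the set of indices of the $k-1$ companions, and the index and value of the remaining row that follows them in the second ranking. The only further condition on each companion is that it precedes that row, so the companions are i.i.d.\ given $W_g$. For the last class, take its lowest index as the seed and add that row to the history. Thus every class qualifies, and there are at least $n/K$ classes.

\emph{$k$-d trees.} Let $W$ consist of the index sets of all pools and the indices and values of all pivots. Given $W$, a row that is not a pivot is constrained only by its comparisons with the pivots that split the pools containing it. These rows are therefore independent, and those in the same class are identically distributed.

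If there are $P\ge n/K$ classes, there are at most $P-1$ pivots. So more than $P/2$ classes contain at most one pivot. List $L$ of them in an order determined by $W$. In each, take the pivot as the seed, or the lowest index if there is no pivot. Let $W_g$ consist of $W$, the rows of $C_1,\dots,C_{g-1}$, and $x_{a_g}$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:attacks}}\label{app:attacks}

\begin{proof}[Proof of Claim~\ref{clm:variance}]
Changing one row can shift the boundaries of many classes, so we first average out the shifts. Let $f$ be the score and $\sigma_i$ the tie-breaker of row $i$, and put
\[
u_i=\Pr_{x\sim D}[f(x)<f(x_i)]+\sigma_i\Pr_{x\sim D}[f(x)=f(x_i)].
\]
The pairs $(u_i,x_i)$ are i.i.d., each $u_i$ is uniform on $[0,1]$, and the rows are sorted by $u_i$.

Fix an integer $Q\ge5$ and cut $[0,1]$ into $Q$ equal windows. Let $P_a$ be the set of pairs in window $a$. Let $\theta_a\in\mathbb Z_k$ be the number of pairs to the left of that window, modulo $k$. Let $N_a$ be the sum of $F$ over the blocks of ranks $\{gk+1,\dots,gk+k\}$ that lie inside window $a$. Then $N_a$ is a function of $(P_a,\theta_a)$, and
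\[
0\le N_a\le|P_a|,\qquad \Bigl|N'-\sum_aN_a\Bigr|=O(kQ).
\]

Let $\bar N_a$ be the average of this function over the $k$ values of $\theta_a$. It equals $1/k$ times the sum of $F$ over all runs of $k$ consecutive rows in window $a$. Changing one pair affects $O(k)$ runs, so it changes $\bar N_a$ by $O(k)$. By the Efron--Stein inequality~\cite{ES81}, a function of $n$ independent variables, each of which can change it by at most $c$, has variance at most $nc^2/2$. Hence $\Var(\bar N_a)=O(n)$.

Suppose $2\le a$ and $a+2\le b\le Q-1$, and condition on $(P_a,P_b)$. The other pairs fall independently to the left of, between, or to the right of the two windows, each outcome having probability at least $1/Q$. Their number tends to infinity in probability. The left and middle counts modulo $k$ follow a random walk on $\mathbb Z_k^2$ with steps $(1,0)$, $(0,1)$ and $(0,0)$. This walk is irreducible and aperiodic, and its step probabilities do not depend on $n$. So, up to $o(1)$ in total variation, $(\theta_a,\theta_b)$ is uniform and independent of $(P_a,P_b)$. Since $N_a,N_b\le n$,
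\[
\Cov(N_a,N_b)=\Cov(\bar N_a,\bar N_b)+o(n^2)=o(n^2).
\]

Up to symmetry, this covers all but $O(Q)$ pairs $(a,b)$. Each remaining pair has $|\Cov(N_a,N_b)|\le\E|P_1|^2\le n^2/Q^2+n$. Therefore $\limsup_n\Var(N')/n^2=O(1/Q)$, and $Q$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Item 1.} Let $\rho=2^{1-k}$ and fix $i$. For a box $y$ with $a$ unsuppressed bits and any $x\in y$, the class of $i$ has box $y$ with probability $\rho^a(1-\rho)^{\lambda-a}$ given $x_i=x$. This does not depend on $x$, and the other classes are independent. So $x_i$ is uniform on its box given the release, and $a$ is binomial with parameters $\lambda$ and $\rho$. The adversary outputs a predicate of weight at most $w$ matching $x_i$ with probability at most $w\E[2^a]=w(1+\rho)^\lambda$. Sum over $i$.

\emph{Item 2.} We use a row-by-row variant of \cite[Proposition~4.2]{CN20}. Suppose a mechanism reads each row only through a function with $\Gamma$ values. Fix $i$, the other rows, and all coins. The adversary's output is then one of $\Gamma$ fixed predicates, and those of weight at most $w$ match $x_i$ with total probability at most $\Gamma w$. Hence $\Succ_{\le w}\le n\Gamma w$. Take $\Gamma=n^c$.

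\emph{Item 3.} A row has a uniform tag of $b=\lceil33\log n\rceil$ bits, followed by three blocks of $\lambda$ bits. According to a uniformly random type, the blocks are
\[
(u,0^\lambda,1^\lambda),\qquad(1^\lambda,u,0^\lambda),\qquad\text{or}\qquad(0^\lambda,1^\lambda,u),
\]
with $u$ uniform in $\zo^\lambda$. The row determines its type, and the min-entropy is at least $\lambda$.

Except with probability $e^{-\Omega(n)}$, each type occurs at least $\lceil n/4\rceil$ times. The anonymizer then looks only at types and indices. It forms $\lceil n/4\rceil$ classes with one row of each type, and adds each leftover row to a different class. In the exceptional case it uses any partition into classes of size $3$ or $4$, which exists for $n\ge6$.

A class containing all three types has all three blocks suppressed. So outside the exceptional case the release depends only on tags and types, and the argument for Item~2 applies with $\Gamma=3\cdot2^b=n^{O(1)}$. Finally, outside that case the classes are independent of the tags. Each tag bit independently excludes a given outside row from a given class's box with probability at least $1/16$. Since $(15/16)^b\le n^{-3}$, a union bound over rows and classes completes the proof.
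\end{proof}

\end{document}
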